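# The Asymptotically Exact Privacy Guarantee of Weights Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly permuting the output of the Gaussian mechanism has been proposed as a way to lower the noise needed for differential privacy (DP). The existing condition for $(\varepsilon,\delta)$-DP, due to Yang, Ji and Xiang, rests on a lognormal approximation, and we show that it is not a valid guarantee. We replace it with a proved guarantee that is asymptotically exact. Consider centered queries with sensitivity $r$ and norm at most $R$, both in units of the noise. If $m$ coordinates or neurons are shuffled, the optimal $\delta$ is

$$(1+o(1))\max_{t}\left\{\bar\Phi(t)-e^{\varepsilon}\bar\Phi(t+r)-(e^{\varepsilon}-1)\,m\,\bar\Phi(t+R)\right\},$$

where $\bar\Phi$ is the Gaussian tail. The relative error vanishes uniformly over all $r>0$ and $R\ge\log\log m$. We also give explicit bounds for every finite $m$ and the optimal noise level with its sharp constant. Without centering, shuffling gives no worst-case gain.

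## I. Introduction

Differential privacy [2] limits the influence of one record on a released output. In deep learning it is usually enforced by DPSGD [3], which adds Gaussian noise to clipped gradients at a considerable cost in accuracy.

Yang, Ji and Xiang [1] observed that hidden units can be permuted without changing the function that a network computes, and proposed to use this as extra randomness. Their main theorem [1, Thm. 6] gives a DP condition for the *shuffled Gaussian*, the Gaussian mechanism followed by a uniform permutation. It concerns $d$-dimensional queries with sensitivity $c$ and norm at most $c'$, and it suggests that variance $O(1/\log d)$ suffices. The derivation approximates a sum of lognormal variables by one lognormal variable, without an error bound.

There are two obstacles to a proof. The likelihood ratio is an average of up to $d!$ dependent terms. Moreover, the guarantee must hold for every pair of neighboring query values, and these may differ in every coordinate.

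We handle both with one geometric fact: the orbit of a centered vector is spread over at least $m-1$ directions, where $m$ is the width of the narrowest shuffled layer. The Brascamp–Lieb inequality then shows that an average over any orbit obeys the Chernoff bounds of $m-1$ independent terms. This is enough to identify the asymptotically worst pair.

Our contributions are as follows. First, we show that the condition of [1] fails, and that no amplification holds under its hypotheses alone (Theorem 1). Second, for centered queries we determine the optimal $\delta$ up to a factor $1+o(1)$ (Theorem 2), through explicit finite-width bounds (Theorem 3). These results cover both the shuffling of a vector and the symmetries of MLP and attention layers. Finally, we find the optimal noise (Corollary 1). For fixed $\varepsilon,\delta,c,c'$ its variance is asymptotic to $c'^2/(2\log m)$. Our results do not validate the training algorithm of [1], as Section V explains.

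## II. Related Work

**Weights shuffling.** The mechanism and the $(c,c')$ model come from [1]. That paper also proves that shuffling is never less private than the Gaussian mechanism, whose exact profile is in [4]. It proposes a centered spike as the extremal direction. We prove that this direction is asymptotically extremal among centered queries, with different magnitudes and a different $\delta$.

**Shuffle-DP and random allocation.** Mixtures in which one random coordinate is shifted are studied in [5]–[9]. Chua et al. [6] obtain lower bounds by testing the largest coordinate on two collinear spikes, and our lower bound adapts their test. Ertan and van Dijk [8] exhibit the barrier $\sigma=1/\sqrt{2\log m}$, which is the classical threshold for detecting a spike (see [14]). In [9] they compute the total variation between a shuffled spike and pure noise. Takagi and Liew [10] analyze shuffling beyond pure local DP. In these works a record changes one coordinate or one report.

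**Permutation mixtures.** Lockhart [11] shows that invariant tests have asymptotically trivial power against centered means of bounded norm. Han and Niles-Weed [12, Thm. 1.6] bound the total variation between permutation mixtures that differ in one component. Liang and Han [13] sharpen the comparison of such mixtures with product measures. We know of no earlier sharp bound over all pairs at a given $\ell_2$ distance.

**Techniques.** We use the geometric Brascamp–Lieb inequality [15], [16] in the way that Hölder-type inequalities are used for read-$k$ families [17]. The truncation follows Fuk and Nagaev [18]. Reductions to collinear Gaussian means, like Lemma 5, appear in [19].

## III. Preliminaries

### A. Differential Privacy

Let $\varepsilon>0$, $\gamma=e^\varepsilon$, and

$$H(P,Q)=\sup_O\{P(O)-\gamma Q(O)\}.$$

A mechanism is $(\varepsilon,\delta)$-DP exactly when $H\le\delta$ for its output laws on all ordered pairs of neighboring datasets.

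We write $Z$ for a standard normal variable, with density $\phi$ and tail $\bar\Phi=1-\Phi$, and $Y$ for a standard normal vector in $\mathbb R^d$. The Gaussian mechanism with unit noise and sensitivity $r$ has optimal parameter [4]

$$\delta_{\rm G}(r)=\bar\Phi(\varepsilon/r-r/2)-\gamma\bar\Phi(\varepsilon/r+r/2).$$

The hazard rate $\rho=\phi/\bar\Phi$ is increasing and satisfies

$$x\le\rho(x)\le1+x_+,\qquad \bar\Phi(b)/\bar\Phi(a)=\exp\Big(-\int_a^b\rho\Big).\tag{1}$$

The letter $C$ denotes positive constants that depend only on $\varepsilon$.

### B. Model Structure

**Definition 1 (Layered group).** Let $G=S_{m_1}\times\dots\times S_{m_L}$ act on $\mathbb R^d$ by permuting coordinates, with all $m_l\ge3$. We call $G$ *layered* if each factor $S_{m_l}$ permutes $m_l$ disjoint, equally long lists of coordinates, preserves positions within lists, and fixes all other coordinates. The lists are called *units*. The *width* is $m=\min_l m_l$, and we put $D=m-1$.

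Shuffling a vector is the case $G=S_d$, with $m=d$. For the MLP of [1, Thm. 3], a unit consists of the incoming weights, bias and outgoing weights of one neuron. The attention symmetries of [1, Thm. 4] are also layered, with width $\min(d_k,d_v)$.

Let $\mathbb E_g$ denote the uniform average over $G$. A vector $\theta$ is *centered* if $\mathbb E_g\,g\theta=0$, and $V$ is the subspace of centered vectors. For $G=S_d$ this means $\sum_i\theta_i=0$.

### C. The Brascamp–Lieb Inequality

**Lemma 1 (Ball [15], Barthe [16]).** Let $\Pi_i$ be finitely many orthogonal projections of $\mathbb R^d$, and let $a_i>0$ satisfy $\sum_i a_i\Pi_i\preceq I$. For bounded measurable $F_i\ge0$,

$$\mathbb E\prod_iF_i(\Pi_iY)^{a_i}\le\prod_i\big(\mathbb E F_i(\Pi_iY)\big)^{a_i}.$$

The published form assumes $\sum_i a_i\Pi_i=I$ and uses Lebesgue integrals. To obtain the form above, complete the sum to $I$ by rank-one terms with $F_i=1$. Then multiply each $F_i$ by the standard Gaussian density on the range of $\Pi_i$.

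## IV. Methodology

**Motivation.** A shuffled output leaks in two ways. Many moderate terms of the likelihood ratio may add up, or one term may be very large. We show that the first effect is negligible for every orbit. The second is a problem about three Gaussians, which can be solved exactly.

### A. The Shuffling Mechanism

**Definition 2 (Shuffled Gaussian [1]).** On a dataset $X$, release $gf(X)+\sigma Y$, where $g$ is uniform on $G$ and independent of $Y$.

Suppose that $\|f(X)\|\le c'$ always, and that $\|f(X)-f(X')\|\le c$ for neighbors. Put $R=c'/\sigma$, $r=c/\sigma$ and $P_\theta=\mathbb E_g\,\mathcal N(g\theta,I)$. The smallest $\delta$ valid for all such centered queries is

$$\delta^*(R,r)=\sup\{H(P_\theta,P_{\theta'}):\ \theta,\theta'\in V,\ \|\theta\|,\|\theta'\|\le R,\ \|\theta-\theta'\|\le r\}.$$

It is nondecreasing in $R$ and $r$. By post-processing, $\delta^*\le\delta_{\rm G}(r)$.

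**Lemma 2 (Orbits).**

(a) Every unit vector $u\in V$ satisfies $\mathbb E_g(gu)(gu)^\top\preceq I/D$.

(b) There are unit vectors $u_1,\dots,u_m\in V$, permuted by $G$, with $\langle u_i,u_j\rangle=-1/D$ for $i\ne j$.

*Proof.* (a) A nonzero invariant subspace of $V$ is not fixed pointwise by $G$, so some factor $S_{m_l}$ acts nontrivially on it. Under this factor, $\mathbb R^d$ is a sum of trivial representations and copies of the irreducible standard representation, of dimension $m_l-1$. The subspace therefore has dimension at least $D$.

The matrix in (a) is positive semidefinite, commutes with $G$, and has trace one and range in $V$. Each nonzero eigenvalue thus has multiplicity at least $D$, and so is at most $1/D$.

(b) Let $b_1,\dots,b_m$ be the normalized indicators of the units of a narrowest factor. Since $m\ge3$, the stabilizer of a coordinate in this factor identifies its unit. The other factors commute with this one, so they fix each $b_i$. Take $u_i=\sqrt{m/D}\,(b_i-\frac1m\sum_jb_j)$. ∎

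For a function $\psi$ on $\mathbb R^d$, write $\bar\psi(y)=\mathbb E_g\psi(g^{-1}y)$. Expectations of such functions are taken at $y=Y$, so $\mathbb E\bar\psi=\mathbb E\psi$.

**Lemma 3 (Decoupling).** Let $\psi$ be bounded and depend only on the projection onto a $k$-dimensional subspace $T\subset V$. For all real $\lambda$,

$$\mathbb E e^{\lambda D\bar\psi/k}\le(\mathbb E e^{\lambda\psi})^{D/k},\qquad \operatorname{Var}\bar\psi\le\frac kD\operatorname{Var}\psi.$$

*Proof.* Summing Lemma 2(a) over an orthonormal basis of $T$ gives $\mathbb E_g\Pi_{gT}\preceq(k/D)I$. Apply Lemma 1 to the functions $e^{\lambda\psi(g^{-1}y)}$, with weights $D/(k|G|)$. For the variance, take logarithms and compare second-order terms at $\lambda=0$. ∎

### B. Shuffling Alone Does Not Improve Privacy

**Theorem 1.** If the requirement $\theta,\theta'\in V$ is dropped, the optimal $\delta$ equals $\delta_{\rm G}(\min\{r,2R\})$ for every $d$ and $G$.

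*Proof.* The upper bound is post-processing. For the lower bound, take $\theta=-\theta'=\frac12\min\{r,2R\}\,\mathbf 1/\sqrt d$. Both vectors are fixed by $G$, so shuffling has no effect. ∎

Excluding constant vectors, as [1] does, leaves this supremum unchanged. Indeed, $P_\theta$ is continuous in $\theta$ in total variation, so the supremum is approached by vectors with distinct entries.

The condition of [1, Thm. 6] has the form

$$\Phi\Big(\frac{\sigma_{Z_1}}2+\frac{\zeta_1-\varepsilon}{\sigma_{Z_1}}\Big)-\gamma\,\Phi\Big(\frac{\sigma_{Z_2}}2+\frac{\zeta_2-\varepsilon}{\sigma_{Z_2}}\Big)\le\delta,\tag{2}$$

where $\zeta_1=-\log(1+(d-1)e^{-drR/(d-1)})$ and $0<\sigma_{Z_1}\le r$. For fixed $R$ and $r$, we have $\zeta_1\to-\infty$ as $d\to\infty$. Hence (2) eventually accepts every $\delta>0$, contradicting Theorem 1.

Some additional hypothesis is therefore necessary. Centering is easy to enforce, since projection onto $V$ increases neither $c$ nor $c'$. The remaining component can be released separately. For $G=S_d$ it is a single number.

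### C. Privacy Guarantee of Shuffled Gaussian

For $M\ge0$, define

$$\begin{aligned}\Delta(M)&=\max_t\{\bar\Phi(t)-\gamma\bar\Phi(t+r)-M\bar\Phi(t+R)\}\\&=\mathbb E\big(1-\gamma e^{-rZ-r^2/2}-Me^{-RZ-R^2/2}\big)_+ .\end{aligned}\tag{3}$$

The two expressions agree because $\mathbb E[e^{-aZ-a^2/2};Z>t]=\bar\Phi(t+a)$ and the last bracket increases in $Z$. The maximum is attained at the unique zero $t^*(M)$ of that bracket. Note that $\Delta(0)=\delta_{\rm G}(r)$. We also put

$$M_0=(\gamma-1)m,\qquad t_M=\frac{\log M}R-\frac R2\quad(M>0).$$

**Theorem 2 (Privacy Guarantee of Shuffled Gaussian).** Fix $\varepsilon>0$. As $m\to\infty$,

$$\delta^*(R,r)=(1+o(1))\,\Delta\big((e^\varepsilon-1)m\big),$$

uniformly over all layered groups of width $m$, all $r>0$ and all $R\ge\log\log m$. The pair $\theta=Ru_1$, $\theta'=(R-r)_+u_1$ attains $\delta^*$ up to a factor $1+o(1)$.

The error is relative, so the theorem remains informative when $\delta^*$ is very small. In the omitted range $R<\log\log m$, monotonicity and the bound $\Delta(M_0)\le\bar\Phi(t_{M_0})$ show that $\delta^*$ is below every power of $1/m$.

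We deduce Theorem 2 from the following bounds, which are proved in Appendix A.

**Theorem 3 (Finite Width).** For every layered group and all $\varepsilon,R,r>0$, the following hold.

(a) For every $M>0$,

$$\delta^*\le\Delta(M)+\sqrt{(1+\gamma)M/(2D)}.$$

(b) Let $e^{R^2/2}<K<M/\gamma$, and put

$$\lambda=t_M^2/2,\quad \xi=e^{-Rt_M/2},\quad B=1+\tfrac12\lambda^2\xi e^{\lambda\xi},\quad w=e^{-t_K\min\{t_K,R\}/2}.$$

For any $x$ such that $v=1-w-(1+x)/\gamma>0$, we have $\delta^*\le\Delta(M-\gamma K)+\Gamma_1+\Gamma_2$, where

$$\Gamma_1=\frac{M}{e\lambda D}\,e^{-D(\lambda x-B)/M},\qquad \Gamma_2=\frac{\gamma Kw}{eDv}\,e^{-Dv^2/(2Kw)}.$$

(c) Put $t=t^*(M_0)$, $q=m\bar\Phi(t+R)$ and $q_1=D\bar\Phi(t+R+R/D)$. The pair in Theorem 2 satisfies

$$H(P_\theta,P_{\theta'})\ge\Delta(M_0)-(q-q_1)-q\bar\Phi(t)-q^2/2.$$

We also need some properties of $\Delta$, proved in Appendix B.

**Lemma 4.** Let $R\ge2$ and $M\ge0$. Put $t=t^*(M)$, $s=1+t_+$ and $\beta=Me^{-Rt-R^2/2}\in[0,1)$. Then:

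(i) $\bar\Phi(t)/(Cs^2)\le\Delta(M)\le\bar\Phi(t)$.

(ii) $M\bar\Phi(t+R)\le\min\{\beta\bar\Phi(t),\ 2s\Delta(M)/R\}$.

(iii) $\Delta(M')\le(M/M')^{2s/R}\Delta(M)$ for $0<M'\le M$.

(iv) $\Delta(M)\ge(1-C\beta s^2)\Delta(0)$.

*Proof of Theorem 2.* It suffices to treat an arbitrary sequence of instances with $m\to\infty$, passing to subsequences as needed. Note that $R\to\infty$. Let $t,s,\beta$ be the quantities of Lemma 4 at $M=M_0$. Write $\Delta=\Delta(M_0)$ and $t_0=t_{M_0}$, so that $\beta=e^{-R(t-t_0)}$.

We prove the upper bound in three cases.

*Case 1: $t$ is bounded above.* By Lemma 4(i), $\Delta$ is bounded away from zero. Since $\log M_0<Rt+R^2/2$, eventually $R\ge\sqrt{\log m}$. Apply Theorem 3(a) with $M=m/\log m$. Its second term tends to zero, and Lemma 4(iii) gives

$$\Delta(M)\le\Delta\exp\big(O(\log\log m/\sqrt{\log m})\big).$$

*Case 2: $t\to\infty$ and $\beta\le t^{-3}$.* Post-processing and Lemma 4(iv) give $\delta^*\le\Delta(0)\le(1+o(1))\Delta$.

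*Case 3: $t\to\infty$ and $\beta>t^{-3}$.* Here $0<t-t_0<3(\log t)/R$. Since $t_0\le(\log M_0)/R$, eventually $t\le\log m$. Hence $\log t\le R$ and $t-t_0\le3$.

Put $\nu=\min\{t,R\}\to\infty$ and $\eta=\sqrt\nu/t$, so that $1/t\le\eta\le\nu^{-1/2}$. Apply Theorem 3(b) with

$$x=(1-\eta)(\gamma-1),\qquad M=\frac{xD}{1+\eta},\qquad K=\frac{\eta M}\gamma.$$

We have $\log(M_0/K)=O(R)$, so both $t_M$ and $t_K$ equal $t+O(1)$. In particular, $e^{R^2/2}<K<M/\gamma$ eventually.

For the main term, $\log(M_0/(M-\gamma K))=O(\eta)$ and $\eta t/R\le\nu^{-1/2}$. Lemma 4(iii) therefore gives $\Delta(M-\gamma K)\le(1+o(1))\Delta$.

For $\Gamma_1$, we have $B\to1$, $\lambda=t^2/2+O(t)$, $D/M\asymp1$ and $Dx/M=1+\eta$. Thus

$$\Gamma_1\le\exp\big(-t^2/2-t\sqrt\nu/2+O(t)\big).$$

For $\Gamma_2$, eventually $w\le e^{-t}$. Hence $v=\eta(1-1/\gamma)-w$ is positive and of order $\eta$. Also $K/D\asymp\eta$, so $\Gamma_2\le\exp(-e^t/(Ct))$.

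Lemma 4(i) gives $\Delta\ge\exp(-t^2/2-O(\log t))$. Both $\Gamma_1$ and $\Gamma_2$ are therefore $o(\Delta)$, which completes the upper bound.

*Lower bound.* We show that the error terms of Theorem 3(c) are $o(\Delta)$. Lemma 4(i) and (ii) give

$$q\le Cs\Delta/R,\qquad q\le C\beta s^2\Delta.\tag{4}$$

Since $\Delta\le\bar\Phi(t)$ and $s^2\bar\Phi(t)$ is bounded, $q\bar\Phi(t)+q^2\le C\Delta/R$.

It remains to bound $q-q_1$, which lies in $[0,q]$. Put $\Lambda=\log m$.

- If $s>\Lambda^2$, then $t_0\le t/2$ and $\beta\le e^{-t}$. So $q=o(\Delta)$ by (4).
- If $s\le\Lambda^2$ and $R>\Lambda^3$, then $q\le C\Delta/\Lambda$ by (4).
- Otherwise, (1) and (4) give $q-q_1\le q\,(1/m+R(s+2R)/D)\le C\Delta\Lambda^8/m$. ∎

## V. Shuffled DPSGD

### A. Noise Calibration

Let $\sigma^*$ be the infimum of the noise levels at which the shuffled Gaussian is $(\varepsilon,\delta)$-DP for all centered $(c,c')$ queries. Let $\sigma_{\rm G}=c/r_{\rm G}$ be the optimal noise without shuffling, where $\delta_{\rm G}(r_{\rm G})=\delta$. Put $z=\bar\Phi^{-1}(\delta)$.

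**Corollary 1 (Optimal Noise).** Fix $\varepsilon,A>0$. Uniformly over $c,c'>0$ and $m^{-A}\le\delta\le1/2$,

$$\sigma^*=(1+o(1))\min\Big\{\sigma_{\rm G},\ \frac{c'}{\sqrt{2\log m+z^2}-z}\Big\}.$$

If $c,c',\delta$ are also fixed, then $c'/\sigma^*=\sqrt{2\log m}-z+o(1)$.

The proof is in Appendix C. For centered queries, this establishes the rate conjectured from the approximation in [1] and supplies its constant. The relevant dimension is the width, however, and not the parameter count.

The corollary also shows what the gain costs. The second term of the minimum does not involve $c$. Slightly above that noise level, *every* centered value of norm at most $c'$ gives an output that is $(\varepsilon,\delta)$-indistinguishable from pure noise. To first order, shuffling saves noise in the worst case only by concealing the whole query.

### B. Shuffling Updated Weights

The algorithm of [1] permutes the updated weights, but imposes the norm bound only on the gradient. Our theorems need a bound on the entire vector that is permuted. The following matching argument shows why; see [21] for related attacks on shuffled activations.

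**Theorem 4.** Let $G=S_m$, and let $W$ be a known vector whose units $W_1,\dots,W_m$ are pairwise at distance at least $a$. For $\|\theta\|,\|\theta'\|\le R$,

$$H(P_{W+\theta},P_{W+\theta'})\ge\delta_{\rm G}(\|\theta-\theta'\|)-(1+\gamma)m^2\bar\Phi(a/2-R).$$

*Proof.* Label each output unit by the nearest $W_i$. Unit $i$ can receive label $j\ne i$ only if its noise in the direction $W_j-W_i$ is at least $a/2-R$. Under either input, the labels therefore recover the unshuffled noisy vector except with probability $m^2\bar\Phi(a/2-R)$. Apply the optimal Gaussian test to the recovered vector. ∎

Per-step accounting conditions on the previous weights. When the units of a shuffled layer are well separated relative to the noise of one step, that step is essentially no more private than its unshuffled version.

## VI. Numerical Illustration

We ran no training experiments. The values below are rounded evaluations of the formulas for $G=S_d$, $d=10^8$, $c=c'=1$, $\varepsilon=1$ and $\delta=10^{-5}$. Without shuffling, $\sigma_{\rm G}\approx3.73$.

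| $\sigma$ | Result | Conclusion for centered queries |
|---|---|---|
| $0.32$ | Theorem 3(b), with $M=10^8$, $K=10^6$, $x=1.4$ | $\delta^*<3.4\times10^{-6}$ |
| $0.30$ | Theorem 3(c) | $\delta^*>1.2\times10^{-5}$ |

Thus $0.30\le\sigma^*\le0.32$. At $\sigma=0.30$, the left side of (2) is below $\Phi(-47)$, so (2) is unsafe even for centered queries.

Condition (2) can also be too conservative. Take $R^2=r^2=a\log d$ with $1<a<2$. The formulas of [1] give $\zeta_1=o(1)$, $\zeta_2=-R^2+o(1)$ and $\sigma_{Z_i}^2=R^2+o(1)$. The left side of (2) then tends to one, whereas Theorem 2 gives $\delta^*\to0$.

## VII. Conclusion

For centered queries, shuffling adds one explicit term to the Gaussian privacy profile, and the resulting formula is asymptotically exact for every layered group. For general queries, shuffling gives no worst-case gain. We have not shown that the spike pair is exactly extremal at finite width, and the asymptotic statement keeps $\varepsilon$ fixed. Both questions remain open.

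## References

[1] J. Yang, Z. Ji and L. Xiang, "Weights shuffling for improving DPSGD in Transformer-based models," arXiv:2407.15414, 2024.

[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[3] M. Abadi et al., "Deep learning with differential privacy," *CCS*, 2016.

[4] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," *ICML*, 2018.

[5] S. P. Liew and T. Takahashi, "Shuffle Gaussian mechanism for differential privacy," arXiv:2206.09569, 2022.

[6] L. Chua et al., "How private are DP-SGD implementations?" *ICML*, 2024.

[7] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," arXiv:2502.08202, 2025.

[8] M. B. Ertan and M. van Dijk, "Fundamental limitations of favorable privacy-utility guarantees for DP-SGD," arXiv:2601.10237, 2026.

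[9] M. B. Ertan and M. van Dijk, "Closed-form noise calibration against membership inference for random-allocation DP-SGD," arXiv:2610.09651, 2026.

[10] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154, 2026.

[11] R. A. Lockhart, "Inefficient best invariant tests," arXiv:1608.05994, 2016.

[12] Y. Han and J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341, 2024.

[13] Y. Liang and Y. Han, "Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions," arXiv:2509.12584, 2025.

[14] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.* 32, 2004.

[15] K. Ball, "Volumes of sections of cubes and related problems," *Lecture Notes in Math.* 1376, 1989.

[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.* 134, 1998.

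[17] D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan, "A tail bound for read-$k$ families of functions," *Random Structures Algorithms* 47, 2015.

[18] D. Kh. Fuk and S. V. Nagaev, "Probability inequalities for sums of independent random variables," *Theory Probab. Appl.* 16, 1971.

[19] J. Schuchardt, M. Stoian, A. Kosmala and S. Günnemann, "Unified mechanism-specific amplification by subsampling and group privacy amplification," arXiv:2403.04867, 2024.

[20] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell System Tech. J.* 41, 1962.

[21] Z. Li et al., "On the (in-)security of the shuffling defense in the Transformer secure inference," arXiv:2605.04901, 2026.

## Appendix

### A. Proof of Theorem 3

Fix a pair $\theta,\theta'$ admissible in the definition of $\delta^*$. Put

$$\ell(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2},\qquad \ell'(y)=e^{\langle\theta',y\rangle-\|\theta'\|^2/2},\qquad h=\ell-\gamma\ell'.$$

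The densities of $P_\theta$ and $P_{\theta'}$ with respect to $\mathcal N(0,I)$ are $\bar\ell$ and $\bar\ell'$. Hence $H(P_\theta,P_{\theta'})=\mathbb E(\bar h)_+$.

**Lemma 5.** For every $M\ge0$,

$$\mathbb E(h-M)_+\le\Delta(M),\qquad 1-\gamma+\mathbb E(-h-M)_+\le\Delta(M).$$

*Proof.* Write $N_\theta=\mathcal N(\theta,I)$. Then

$$\mathbb E(h-M)_+=\sup_O\{N_\theta(O)-\gamma N_{\theta'}(O)-MN_0(O)\}.$$

If $N_\theta(O)=\bar\Phi(t)$, the Neyman–Pearson lemma gives $N_{\theta'}(O)\ge\bar\Phi(t+r)$ and $N_0(O)\ge\bar\Phi(t+R)$. This proves the first claim.

Exchanging the roles of $\theta$ and $\theta'$ bounds the second quantity by $\sup_t\{\tilde F(t)-M\bar\Phi(t+R)\}$, where

$$\tilde F(t)=1-\gamma+\gamma\bar\Phi(t)-\bar\Phi(t+r).$$

Let $F(t)=\bar\Phi(t)-\gamma\bar\Phi(t+r)$. Direct calculation gives

$$\tilde F(t)=F(-t-r),\qquad \tilde F(t)-F(t)=(\gamma-1)\big(\bar\Phi(t)+\bar\Phi(t+r)-1\big).$$

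The last expression is nonpositive for $t\ge-r/2$. Thus $\tilde F(t)\le F(t')$ for $t'=\max\{t,-t-r\}$. Since also $\bar\Phi(t+R)\ge\bar\Phi(t'+R)$, the second claim follows. ∎

*Proof of (a).* Let $\psi=\max\{-M,\min\{h,M\}\}$ and $\mu=\mathbb E\psi$. Then $\operatorname{Var}\psi\le M\,\mathbb E|h|\le M(1+\gamma)$. The function $\psi$ depends on at most two directions in $V$, so Lemma 3 gives

$$J:=\mathbb E(\bar\psi-\mu)_+=\mathbb E(\mu-\bar\psi)_+\le\tfrac12\sqrt{\operatorname{Var}\bar\psi}\le\sqrt{(1+\gamma)M/(2D)}.$$

If $\mu\le0$, average the inequality $h\le\psi+(h-M)_+$ over $G$. By Lemma 5, $\mathbb E(\bar h)_+\le J+\Delta(M)$.

If $\mu>0$, use $-h\le-\psi+(-h-M)_+$ and $\mathbb Eh=1-\gamma$. Then

$$\mathbb E(\bar h)_+=1-\gamma+\mathbb E(-\bar h)_+\le1-\gamma+J+\mathbb E(-h-M)_+\le J+\Delta(M).\qquad∎$$

*Proof of (b).* Put $U=\min\{\ell/M,1\}$ and $U'=\min\{\ell'/K,1\}$. Each depends on one direction in $V$. Checking the cases $\ell\le M$ and $\ell>M$ shows that

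$$h\le MU-\gamma KU'+(h-M+\gamma K)_+ .$$

Average over $G$, and use Lemma 5 and the identity $1+x=\gamma(1-w-v)$. This gives

$$\mathbb E(\bar h)_+\le\Delta(M-\gamma K)+\mathbb E(M\bar U-1-x)_++\gamma\,\mathbb E(1-w-v-K\bar U')_+ .\tag{5}$$

We first bound the moments of $U$. For $0\le p\le t_M/R$,

$$\mathbb E(\ell/M)^{1+p}\le M^{-1}e^{p^2R^2/2-pRt_M}\le M^{-1}e^{-pRt_M/2}.\tag{6}$$

For an integer $k\ge2$, take $p=\min\{t_M/R,k-1\}$. Then $U^k\le(\ell/M)^{1+p}$, so $\mathbb EU^k\le(e^{-\lambda}+\xi^{k-1})/M$. Also $\mathbb EU\le1/M$. Summing the exponential series gives

$$\mathbb Ee^{\lambda U}\le1+\frac1M\Big(\lambda+1+\sum_{k\ge2}\frac{\lambda^k\xi^{k-1}}{k!}\Big)\le e^{(\lambda+B)/M}.$$

We now use $a_+\le e^{ba-1}/b$, valid for all real $a$ and $b>0$. Taking $b=\lambda D/M$ and applying Lemma 3,

$$\mathbb E(M\bar U-1-x)_+\le\frac M{e\lambda D}\,e^{-\lambda D(1+x)/M}\,(\mathbb Ee^{\lambda U})^D\le\Gamma_1.$$

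For the last term of (5), apply (6) to $\ell'$ and $K$, with $p=\min\{t_K/R,1\}$. Both $U'^2$ and $(\ell'/K-1)_+$ are at most $(\ell'/K)^{1+p}$. Hence $\mathbb EU'^2\le w/K$ and $\mathbb EU'\ge(1-w)/K$.

Put $\lambda'=v/w$. The inequality $e^{-a}\le1-a+a^2/2$ for $a\ge0$ gives

$$\mathbb Ee^{-\lambda'U'}\le\exp\Big(\frac{-\lambda'(1-w)+\lambda'^2w/2}K\Big).$$

Taking $b=\lambda'D/K$ and applying Lemma 3 again, the last term of (5) is at most

$$\frac{\gamma K}{e\lambda'D}\exp\Big(\frac DK\big(-\lambda'v+\lambda'^2w/2\big)\Big)=\Gamma_2.\qquad∎$$

*Proof of (c).* Let $O_i=\{y:\langle u_i,y\rangle>t+R\}$ and $O=\bigcup_iO_i$. The set $O$ is invariant, so $P_\theta(O)=N_\theta(O)$ and $P_{\theta'}(O)=N_{\theta'}(O)$.

Under $N_\theta$, the event $O_1$ has probability $\bar\Phi(t)$, and each other $O_i$ has probability $q_1/D$. For two negatively correlated jointly normal variables, the probability that both exceed given thresholds is at most the product of the marginal probabilities [20]. Bonferroni's inequality therefore gives

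$$P_\theta(O)\ge\bar\Phi(t)+q_1-q_1\bar\Phi(t)-q_1^2/2.$$

Under $N_{\theta'}$, the variables $\langle u_i,\cdot\rangle$ with $i\ne1$ have nonpositive means. Hence

$$P_{\theta'}(O)\le\bar\Phi(t+\min\{r,R\})+D\bar\Phi(t+R)\le\bar\Phi(t+r)+q.$$

Subtract $\gamma$ times the second bound from the first. The claim follows from $q_1\le q$ and $\Delta(M_0)=\bar\Phi(t)-\gamma\bar\Phi(t+r)-(\gamma-1)q$. ∎

### B. Proof of Lemma 4

By the definition of $t$, we have $\gamma e^{-rt-r^2/2}=1-\beta$, and

$$\Delta(M)=\mathbb E\big[(1-\beta)(1-e^{-r(Z-t)})+\beta(1-e^{-R(Z-t)});\ Z>t\big].\tag{7}$$

(i) The upper bound follows from (7). Since $\varepsilon\le r(t+r/2)$, we have $r\ge\min\{1,\varepsilon\}/s$, and $R$ satisfies the same bound. On $Z\ge t+1/s$, the integrand is therefore at least $1/(Cs^2)$. By (1), this event has probability at least $e^{-2}\bar\Phi(t)$.

(ii) Put

$$\chi(t)=\mathbb E[e^{-R(Z-t)}\mid Z>t]=\rho(t)/\rho(t+R).$$

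Then $M\bar\Phi(t+R)=\beta\bar\Phi(t)\chi(t)$, which gives the first bound. By (7), $\Delta(M)\ge\beta\bar\Phi(t)(1-\chi(t))$.

Since $\rho$ increases, the conditional law of $Z-t$ decreases stochastically in $t$. So $\chi$ is increasing, and (1) gives the second bound through

$$\frac{\chi(t)}{1-\chi(t)}\le\frac{\rho(t_+)}{\rho(t_++R)-\rho(t_+)}\le\frac s{R-1}\le\frac{2s}R.$$

(iii) Differentiating the expectation in (3) gives $\Delta'(M)=-\bar\Phi(t^*(M)+R)$. Since $t^*$ increases with $M$, part (ii) bounds $-d\log\Delta/d\log M$ by $2s/R$ on all of $[M',M]$. Integrating proves the claim.

(iv) Compare the integrands in (3) at $0$ and at $M$. Both vanish for $Z\le t^*(0)$. For $t^*(0)<Z\le t$, their difference is $1-\gamma e^{-rZ-r^2/2}\le\beta$. For $Z>t$, it is $\beta e^{-R(Z-t)}\le\beta$. Applying (i) at $M=0$, and using $t^*(0)\le t$,

$$\Delta(0)-\Delta(M)\le\beta\bar\Phi(t^*(0))\le C\beta s^2\Delta(0).\qquad∎$$

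### C. Proof of Corollary 1

Put $R_{\rm S}=\sqrt{2\log m+z^2}-z$. Then $(\log m)/R_{\rm S}-R_{\rm S}/2=z$. Also $R_{\rm S}\asymp\sqrt{\log m}$, because $0\le z\le\sqrt{2A\log m}$. Fix $\kappa\in(0,1)$ and write $t_0=t_{M_0}$.

*Sufficiency.* If $r\le r_{\rm G}$, post-processing gives $\delta^*\le\delta$. If $R=(1-\kappa)R_{\rm S}$, then $t_0\ge z+\kappa R_{\rm S}/2-o(1)$. Hence $\Delta(M_0)\le\bar\Phi(t_0)=o(\delta)$ for every $r$, and Theorem 2 gives $\delta^*\le\delta$ for large $m$.

*Necessity.* Take $R=(1+\kappa)R_{\rm S}$ and $r=(1+\kappa)r_{\rm G}$, and put $t_1=\varepsilon/r_{\rm G}-r_{\rm G}/2$. Since $\delta\le1/2$, we have $r_{\rm G}\le C$ and $t_1\ge-C$. Lemma 4(i), applied with $M=0$ and sensitivity $r_{\rm G}$, gives $t_1\le z$ and $\bar\Phi(t_1)=O(\delta\log m)$. By (1), $z-t_1=O(\log\log m)$.

On the other hand, $t_0\le z-\kappa R_{\rm S}/2+o(1)$. Therefore

$$M_0\bar\Phi(t_1+R)\le e^{-R(t_1-t_0)}\bar\Phi(t_1)=o(\delta).$$

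Next, $r_{\rm G}(t_1+r_{\rm G})\ge\varepsilon$ and $\gamma\phi(t_1+r_{\rm G})=\phi(t_1)$. So (1) gives

$$\bar\Phi(t_1+r)\le e^{-\kappa\varepsilon}\bar\Phi(t_1+r_{\rm G}),\qquad \gamma\bar\Phi(t_1+r_{\rm G})=\frac{\bar\Phi(t_1)\rho(t_1)}{\rho(t_1+r_{\rm G})}\ge\frac\delta C.$$

Evaluate (3) at $t_1$, and recall that $\delta=\bar\Phi(t_1)-\gamma\bar\Phi(t_1+r_{\rm G})$. We obtain

$$\Delta(M_0)\ge\delta\Big(1+\frac{1-e^{-\kappa\varepsilon}}C-o(1)\Big).$$

By Theorem 2, $\delta^*>\delta$ for large $m$. Monotonicity of $\delta^*$ and $\kappa\to0$ prove the first claim.

Finally, let $c,c',\delta$ be fixed, and take $R=\sqrt{2\log m}+a$ with $a$ fixed. Then $r=cR/c'\to\infty$ and $t_0\to-a$. Bounded convergence in (3) gives $\Delta(M_0)\to\bar\Phi(-a)$. This limit crosses $\delta$ at $a=-z$, so Theorem 2 and monotonicity prove the second claim. ∎
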